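# A short proof of the minimax rate for average treatment effects with discrete confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof that the minimax mean-squared error for the average treatment effect, with $n$ observations, a confounder taking $d\le n\log n$ values, and fixed overlap, has order

$$\frac1n+\frac{d^2}{n^2(\log n)^2}.$$

The theorem is due to CausalSmith [2026], whose proof analyzes a ratio-polynomial hybrid estimator through fifteen lemmas and imports the lower bound from Zeng et al. [2024]. We prove both bounds with six short lemmas, for the same estimator with the same tuning. For the upper bound, we write the polynomial branch as a combination of collision frequencies, so that one variance calculation covers all categories. For the lower bound, we show that every bounded estimator is biased, by Lagrange extrapolation to a category with no treated units. The argument uses no Poissonization, duality, or lower bound from approximation theory.

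## 1 Introduction

Adjustment for confounding compares treated and untreated units with similar covariates. In regular low-dimensional models this can be done at the parametric rate [Robins et al., 1994, Hahn, 1998]. When the covariate takes many unrelated values, a large share of the categories may lack one of the two arms in the sample, and the attainable accuracy depends on the number of categories.

The basic model has iid observations $(X_i,A_i,Y_i)\in\{1,\dots,d\}\times\{0,1\}^2$, with treatment probabilities in $[\epsilon,1-\epsilon]$ and no other restriction. The target is

$$\tau(P)=\sum_{k=1}^d p_k(\mu_{1k}-\mu_{0k}),$$

where $p_k$ is the mass of category $k$ and $\mu_{ak}$ is its mean outcome in arm $a$. Theorem 1 of CausalSmith [2026] identifies the minimax rate and shows that an explicit estimator attains it. That estimator uses half the sample to label categories heavy or light. It then applies empirical ratios to the heavy categories and a Chebyshev polynomial to the light ones.

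We prove all three clauses of that theorem, including the assertion about the particular estimator and the lower bound that it cites. Three observations shorten the proof.

First, each homogeneous term of the polynomial branch, summed over the light categories, is a single U-statistic with an indicator kernel. Disjoint tuples of observations are independent, and overlapping tuples can both count only if they lie in one category. No covariance between categories has to be estimated.

Second, the labels need not all be correct. The mean-squared error of a branch in a category is multiplied by the probability that the category is sent to that branch. Where needed, we bound this product uniformly in $p_k$. This removes the good-pilot event and the separate analysis of mislabeled categories.

Third, the large-alphabet lower bound is a statement about bias alone. With the other categories held fixed, the mean of any bounded estimator is nearly a polynomial of degree $O(\log n)$ in the treated mass of one small category. Extrapolating that mass to zero makes the category's treated outcome invisible to the estimator, although the formula for $\tau$ still depends on it. Each category thereby contributes a bias of order $1/(n\log n)$, and these contributions add.

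Section 2 reviews earlier work. Sections 3 and 4 give the model, the estimator and the theorem, and Section 5 comments on their scope. The appendices contain the complete proof.

## 2 Related work

Robins and Ritov [1997] identified the obstacle that unrestricted high-dimensional confounding poses for uniform inference. The tools that quantify it come from nonsmooth functional estimation, where polynomial approximation gives upper bounds and moment-matching priors give lower bounds [Lepski et al., 1999, Cai and Low, 2011, Jiao et al., 2015, Wu and Yang, 2016, 2019]. Ma et al. [2021] use Chebyshev estimators for the related problem of off-policy evaluation.

Several of our ingredients are standard. Viewing bias as a polynomial approximation error is central to Paninski [2003]. Explicit priors built from finite differences or interpolation appear, for example, in Eden et al. [2021] and Adibi and Krysta [2026]. Computing the variance of a U-statistic by the overlap of tuples is due to Hoeffding [1948]. Changing one coordinate at a time is Lindeberg's replacement method.

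Zeng et al. [2024] studied the present model, bounded the risk of the usual estimators by order $1/n+d^2/n^2$, and proved the sharp lower bound. They obtain their priors by duality, a best-approximation estimate based on Ditzian–Totik theory, and a change of measure. They then apply the method of fuzzy hypotheses to approximate probability vectors. We keep two of their ideas: the cell masses of a category move along an affine line, and a last category holds the spare mass. Our priors are explicit, and we compare only expectations, in the fixed-sample model.

The closest work is CausalSmith [2026], which is also summarized by Tan and Syrgkanis [2026]. It contains the only earlier proof of the matching upper bound that we know of, in its Lemmas 1 and 7–20. The theorem and the estimator belong to that paper. We also retain, and prove again, its three-term decomposition of the ratio error, its inverse-binomial bound for the ratio noise, and its Chebyshev approximation bound. Its Lemma 18 offsets polynomial growth by a pilot tail probability for mislabeled categories. We apply that idea to every category and to both branches.

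## 3 Setup and assumptions

We write $\|V\|=(EV^2)^{1/2}$ and $(z)_j=z(z-1)\cdots(z-j+1)$, and we set $0/0=0$. The letters $c,C$ denote positive universal constants that may change between occurrences.

**Assumption 1.** (Sampling) *The observations $(X_i,A_i,Y_i)$, $1\le i\le n$, are iid from a law $P$ on $\{1,\dots,d\}\times\{0,1\}^2$.*

Put

$$q_{aky}=P(X=k,A=a,Y=y),\qquad s_{ak}=q_{ak0}+q_{ak1},\qquad p_k=s_{0k}+s_{1k},\qquad \mu_{ak}=\frac{q_{ak1}}{s_{ak}}.$$

**Assumption 2.** (Overlap) *For both arms $a$ and every category $k$, $s_{ak}\ge\epsilon p_k$.*

**Definition 1.** (Minimax risk) *Let $\mathcal P_{d,\epsilon}$ be the set of laws satisfying Assumption 2, and let $\tau(P)=\sum_kp_k(\mu_{1k}-\mu_{0k})$. Define*

$$\mathsf R_{n,d,\epsilon}=\inf_{\widehat\tau}\sup_{P\in\mathcal P_{d,\epsilon}}E_P(\widehat\tau-\tau(P))^2,\qquad r_{n,d}=\frac1n+\frac{d^2}{n^2(\log n)^2}.$$

Next is the estimator of CausalSmith [2026, Definition 9], written one arm at a time.

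**Definition 2.** (Hybrid estimator) *The first $m_0=\lfloor n/2\rfloor$ observations form the pilot sample, and the remaining $m=n-m_0$ form the estimation sample. Set*

$$L=\log(en),\qquad \alpha_0=\frac1{2048\log(27/4)},\qquad M=\max\{2,\lfloor\alpha_0L\rfloor\},\qquad B=\frac{4096L}{m}.$$

*Let $n_0$ be the least integer from which onward $\alpha_0L\ge2$, $4M^2\le m$ and $4M/m\le3B/4$.*

*Let $Z_k$ be the pilot count of category $k$. The heavy set is $\mathcal H=\{k:Z_k>256L\}$, and the light set $\mathcal L$ is its complement. (For $n<n_0$ all categories are declared heavy.) Let $N_{aky}$ be the cell counts in the estimation sample, and put $N_{ak}=N_{ak0}+N_{ak1}$, $N_k=N_{0k}+N_{1k}$ and $\widehat\mu_{ak}=N_{ak1}/N_{ak}$.*

*Let $T_M$ be the Chebyshev polynomial, $T_M(\cos t)=\cos Mt$. Since $T_M(1)=1$ and $T_M'(1)=M^2$, we can write*

$$H(x)=\frac{1-T_M(1-2x)}{2M^2},\qquad G(x)=\frac{x-H(x)}{x^2}=\sum_{j=2}^Mg_jx^{j-2}.$$

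*Regard*

$$F_{ak}=\frac{p_kq_{ak1}}{B}\,G\!\left(\frac{s_{ak}}B\right)=\sum_{j=2}^Mg_jB^{1-j}\,p_kq_{ak1}s_{ak}^{j-2} \tag{1}$$

*as a polynomial in the four cell masses of category $k$. Obtain $\widehat F_{ak}$ by replacing each monomial $\prod_{b,y}q_{bky}^{r_{by}}$ of total degree $j$ with $\prod_{b,y}(N_{bky})_{r_{by}}/(m)_j$. Finally, set*

$$\widehat\psi_a=\sum_{k\in\mathcal H}\frac{N_k}{m}\widehat\mu_{ak}+\sum_{k\in\mathcal L}\widehat F_{ak},$$

*and let $\widehat\tau_n^{\rm hyb}$ be $\widehat\psi_1-\widehat\psi_0$ clipped to $[-1,1]$.*

For $n\ge n_0$ the definition gives

$$\frac m2\le m_0\le m,\qquad \frac{\alpha_0L}2\le M\le\frac L{22},\qquad \frac Mm\le\min\{1,B\}. \tag{2}$$

## 4 Main results

**Theorem 1.** (Minimax rate under fixed overlap) *For each $\epsilon\in(0,1/2)$ there are constants $a_\epsilon,C_\epsilon>0$ and an integer $N_\epsilon$ with the following properties.*

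- ***(Matching bounds.)*** *If $n\ge N_\epsilon$ and $1\le d\le n\log n$, then*

$$a_\epsilon r_{n,d}\le\mathsf R_{n,d,\epsilon}\le\sup_{P\in\mathcal P_{d,\epsilon}}E_P\big(\widehat\tau_n^{\rm hyb}-\tau(P)\big)^2\le C_\epsilon r_{n,d}.$$

- ***(Parametric regime.)*** *If in addition $d\le\kappa\sqrt n\log n$ for some $\kappa>0$, then*

$$\frac{a_\epsilon}n\le\mathsf R_{n,d,\epsilon}\le \frac{C_\epsilon(1+\kappa^2)}n.$$

- ***(Consistency.)*** *If $n_j\to\infty$ and eventually $1\le d_j\le n_j\log n_j$, then $\mathsf R_{n_j,d_j,\epsilon}\to0$ if and only if $d_j/(n_j\log n_j)\to0$.*

*One may take $a_\epsilon=c(1-2\epsilon)^2$ and $C_\epsilon=C\epsilon^{-4}$.*

This is Theorem 1 of CausalSmith [2026], with its unspecified range constant $\rho_\epsilon$ equal to one. The upper bound follows from Lemmas 1–4. The large-alphabet term of the lower bound follows from Lemmas 5 and 6, which can be read independently of the others.

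## 5 Discussion and extensions

The theorem determines the risk for larger alphabets too. Categories may have mass zero, so $\mathsf R_{n,d,\epsilon}$ is nondecreasing in $d$. The squared error of the clipped estimator never exceeds $4$. Hence, for fixed $\epsilon$ and large $n$, both the minimax risk and the worst-case risk of the hybrid estimator have order $\min\{1,r_{n,d}\}$ for every $d\ge1$. In particular, any positive $\rho_\epsilon$ can be used after adjusting the constants.

The two halves of the proof explain the logarithm in the same way. The relevant masses lie in an interval of length about $(\log n)/n$, and the relevant polynomials have degree about $\log n$. Near an endpoint, a polynomial of degree $K$ resolves a fraction $K^{-2}$ of the interval. This leaves an error of order $1/(n\log n)$ per category. It appears as $B/M^2$ in Lemma 4 and as the mass unit $h$ in Lemma 6.

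**Limitations and future work.** We do not claim that either constant has the best dependence on $\epsilon$. We kept the original tuning in order to prove the original statement, and it makes $n_0$ far too large for practical use. Theorem 2 of CausalSmith [2026], a separate result on computation and the endpoint $\epsilon=1/2$, is not treated here.

# Appendices

## A Proofs and auxiliary lemmas

In Lemmas 1–4 we fix $n\ge n_0$, any $d\ge1$, a law $P\in\mathcal P_{d,\epsilon}$ and an arm $a$. Categories of mass zero contribute to neither the estimator nor the target, so we assume that every $p_k>0$. The sets $\mathcal H$ and $\mathcal L$ are independent of the estimation sample.

The first lemma contains everything we need about the pilot.

**Lemma 1.** (Label probabilities) *Let $\xi_k=1$ if $p_k\le B$, and $\xi_k=(7p_k/B)^M$ otherwise. Then*

$$\Pr(k\in\mathcal H)\le\left(\frac{mp_k}L\right)^2,\qquad \Pr(k\in\mathcal L)\le\xi_k^{-2}.$$

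*Proof of Lemma 1.* If $k\in\mathcal H$, then $Z_k(Z_k-1)\ge L^2$. Since $EZ_k(Z_k-1)\le(mp_k)^2$, Markov's inequality gives the first bound.

For the second, we may assume $u=p_k/B>1$. We have $Ee^{-Z_k}\le\exp\{-(1-e^{-1})m_0p_k\}\le e^{-mp_k/4}=e^{-1024Lu}$. Therefore

$$\Pr(Z_k\le256L)\le e^{256L-1024Lu}\le e^{-14Mu}\le(7u)^{-2M}.\qquad\square$$

**Lemma 2.** (Heavy categories)

$$\Big\|\sum_{k\in\mathcal H}\Big(\frac{N_k}m\widehat\mu_{ak}-p_k\mu_{ak}\Big)\Big\|\le\frac2{\sqrt{\epsilon m}}+\frac{5d}{\epsilon^2mL}.$$

*Proof of Lemma 2.* If $S\sim\mathrm{Bin}(N,\pi)$ with $\pi>0$, and $j\ge1$, then

$$E\,\frac{(N+1)\cdots(N+j)}{(S+1)\cdots(S+j)}=\pi^{-j}\sum_{s=0}^N\binom{N+j}{s+j}\pi^{s+j}(1-\pi)^{N-s}\le\pi^{-j}. \tag{3}$$

This applies to $N_k\sim\mathrm{Bin}(m,p_k)$. It also applies to $N_{ak}$ given $N_k$, with $\pi=s_{ak}/p_k\ge\epsilon$.

The sum in the lemma equals $V_1+V_2-V_3$, where

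$$V_1=\sum_{k\in\mathcal H}\Big(\frac{N_k}m-p_k\Big)\mu_{ak},\qquad V_2=\sum_{k\in\mathcal H}\frac{N_k}m(\widehat\mu_{ak}-\mu_{ak})\mathbf 1\{N_{ak}>0\},$$

$$V_3=\sum_{k\in\mathcal H}\frac{N_k}m\mu_{ak}\mathbf 1\{N_{ak}=0\}.$$

Given the pilot, $V_1$ is a centered average of $m$ iid variables with values in $[0,1]$. Thus $\|V_1\|^2\le1/m$.

Given the pilot and all pairs $(X_i,A_i)$, the terms of $V_2$ are independent and centered. When $N_{ak}>0$, the conditional variance of $\widehat\mu_{ak}$ is at most $1/(4N_{ak})\le1/(N_{ak}+1)$. By (3) with $j=1$,

$$\|V_2\|^2\le\frac1{m^2}\sum_kE\frac{N_k^2}{N_{ak}+1}\le\frac1{\epsilon m^2}\sum_kEN_k=\frac1{\epsilon m}.$$

For $V_3$, use $\mathbf 1\{S=0\}\le24/\{(S+1)\cdots(S+4)\}$. Applying (3) to $N_{ak}$ with $j=4$, and then to $N_k$ with $j=2$, gives

$$E\big[N_k^2\mathbf 1\{N_{ak}=0\}\big]\le\frac{24}{\epsilon^4}\,E\frac1{(N_k+1)(N_k+2)}\le\frac{24}{\epsilon^4(mp_k)^2}.$$

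Multiplication by $\Pr(k\in\mathcal H)\le(mp_k/L)^2$ cancels $p_k$. So each category's contribution to $V_3$ has norm at most $5/(\epsilon^2mL)$. The triangle inequality completes the proof. $\square$

For the light categories, let $2\le j\le M$ and consider the $(m)_j$ ordered $j$-tuples of distinct indices in the estimation sample. Call a tuple a *collision in $k$* if all its observations have $X=k$, its last $j-1$ observations have $A=a$, and its second observation has $Y=1$. Let $U_{kj}$ be the fraction of tuples that are collisions in $k$.

**Lemma 3.** (Collision frequencies) *We have $\widehat F_{ak}=\sum_{j=2}^Mg_jB^{1-j}U_{kj}$ and $E\widehat F_{ak}=F_{ak}$. For every fixed set $\mathcal S$ of categories,*

$$\operatorname{Var}\Big(\sum_{k\in\mathcal S}U_{kj}\Big)\le\sum_{k\in\mathcal S}\Big(p_k+\frac jm\Big)^{2j}.$$

*Proof of Lemma 3.* Multiplying out $p_kq_{ak1}s_{ak}^{j-2}$ gives one monomial for each sequence of $j$ cells that forms a collision in $k$. If a sequence uses the cell $(b,y)$ exactly $r_{by}$ times, then exactly $\prod_{b,y}(N_{bky})_{r_{by}}$ tuples display it. So the replacement in Definition 2 turns $p_kq_{ak1}s_{ak}^{j-2}$ into $U_{kj}$. Also $EU_{kj}=p_kq_{ak1}s_{ak}^{j-2}$ by independence. The first two claims follow from (1).

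The sum $\sum_{k\in\mathcal S}U_{kj}$ is the average, over tuples, of the indicator of a collision in some category of $\mathcal S$. Its variance is the average covariance of these indicators over pairs of tuples. Disjoint tuples have covariance zero. Two tuples sharing exactly $t\ge1$ indices can both be collisions only if all their $2j-t$ observations lie in one category. Their covariance is therefore at most $\sum_{k\in\mathcal S}p_k^{2j-t}$.

A uniformly chosen tuple contains $t$ given indices with probability $(j)_t/(m)_t\le(j/m)^t$. So the fraction of pairs sharing exactly $t$ indices is at most $\binom jt(j/m)^t$, and the variance is at most

$$\sum_{k\in\mathcal S}\sum_{t=1}^j\binom jt\Big(\frac jm\Big)^tp_k^{2j-t}\le\sum_{k\in\mathcal S}p_k^j\Big(p_k+\frac jm\Big)^j\le\sum_{k\in\mathcal S}\Big(p_k+\frac jm\Big)^{2j}.\qquad\square$$

**Lemma 4.** (Light categories)

$$\Big\|\sum_{k\in\mathcal L}\big(\widehat F_{ak}-p_k\mu_{ak}\big)\Big\|\le\frac{dB}{\epsilon M^2}+14^MB\sqrt d.$$

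*Proof of Lemma 4.* The polynomials $t_i(x)=T_i(1-2x)$ satisfy $t_0=1$, $t_1=1-2x$ and $t_{i+1}=(2-4x)t_i-t_{i-1}$. By induction, the absolute values of the coefficients of $t_i$ sum to at most $7^i$. Hence $\sum_j|g_j|\le7^M$, and $M^2|H(x)|\le(7x)^M$ for $x\ge1$. On $[0,1]$ we have $M^2|H|\le1$, because $|t_M|\le1$ there. Since $s_{ak}\le p_k$, in both cases $M^2|H(s_{ak}/B)|\le\xi_k$.

Substituting $G(x)=(x-H(x))/x^2$ in (1) and using overlap gives

$$|F_{ak}-p_k\mu_{ak}|=B\,\frac{p_k\mu_{ak}}{s_{ak}}\,\Big|H\Big(\frac{s_{ak}}B\Big)\Big|\le\frac{B\xi_k}{\epsilon M^2}.$$

Lemma 1 says that $\|\xi_k\mathbf 1\{k\in\mathcal L\}\|\le1$. Therefore $\|\sum_{k\in\mathcal L}(F_{ak}-p_k\mu_{ak})\|\le dB/(\epsilon M^2)$.

For $j\le M$, (2) gives $(p_k+j/m)^j\le(2\max\{p_k,B\})^j\le(2B)^j\xi_k$. Apply Lemma 3 conditionally on the pilot, and then Lemma 1:

$$\Big\|\sum_{k\in\mathcal L}(U_{kj}-EU_{kj})\Big\|^2\le(2B)^{2j}\sum_k\xi_k^2\Pr(k\in\mathcal L)\le d\,(2B)^{2j}.$$

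It follows that

$$\Big\|\sum_{k\in\mathcal L}(\widehat F_{ak}-F_{ak})\Big\|\le\sum_{j=2}^M|g_j|B^{1-j}(2B)^j\sqrt d\le14^MB\sqrt d.$$

Adding the two bounds proves the lemma. $\square$

We turn to the lower bound. It uses one explicit formula, which recovers the value of a polynomial at zero from its values in $[1,K^2]$.

**Lemma 5.** (Extrapolation to zero) *There is a universal $C_0\ge1$ with the following property. For every integer $K\ge2$, the set $\mathcal X=\{1^2,2^2,\dots,K^2\}\cup\{2,3\}$ carries real weights $w_x$ such that*

$$\sum_{x\in\mathcal X}w_xf(x)=f(0)\quad\text{for all polynomials $f$ of degree at most $K$,}\qquad\sum_{x\in\mathcal X}|w_x|\,x\le C_0.$$

*Proof of Lemma 5.* Take $w_x=\prod_{z\in\mathcal X\setminus\{x\}}z/(z-x)$. The identity is Lagrange's interpolation formula. For $1\le j\le K$, with products over $i\in\{1,\dots,K\}\setminus\{j\}$,

$$\prod i^2=\frac{K!^2}{j^2},\qquad\prod|i-j|=(j-1)!\,(K-j)!,\qquad\prod(i+j)=\frac{(K+j)!}{2j\cdot j!}.$$

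Hence

$$|w_{j^2}|=\frac{2\,K!^2}{(K-j)!\,(K+j)!}\cdot\frac6{|(j^2-2)(j^2-3)|}\le\frac{12}{|(j^2-2)(j^2-3)|}\le\frac C{j^4}.$$

So $\sum_jj^2|w_{j^2}|$ is bounded uniformly in $K$. Finally, $|w_2|$ and $|w_3|$ are at most $3\prod_{i\ge2}(1-3/i^2)^{-1}<\infty$. $\square$

The extra nodes $2$ and $3$ supply the decay $j^{-4}$. It keeps the average category small enough that $n\log n$ categories fit into one probability law.

**Lemma 6.** (Every bounded estimator is biased) *Fix $\epsilon\in(0,1/2)$, and let $n$ be sufficiently large in terms of $\epsilon$. For every $2\le d\le n\log n$ and every estimator $\widehat\tau$ with values in $[-1,1]$,*

$$\sup_{P\in\mathcal P_{d,\epsilon}}|\tau(P)-E_P\widehat\tau|\ge c\,(1-2\epsilon)\frac d{n\log n}.$$

*Proof of Lemma 6.* Put

$$\gamma=1-2\epsilon,\qquad K=\lceil2\log n\rceil,\qquad h=\frac1{24C_0nK},\qquad\beta=\frac K{8n}.$$

Take $n$ so large that

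$$2\le K\le n,\qquad e^{-16n/K^3}\le n^{-2},\qquad14n^{-2}\le h\gamma/C_0. \tag{4}$$

Let $\mathcal X$ and $w_x$ be as in Lemma 5, and let $W=\sum_x|w_x|$. Since $\sum_xw_x=1$ and all nodes are at least $1$, we have $1\le W\le C_0$.

**1. The laws.** Give each category $k<d$ a parameter $\theta_k=(x_k,y_k)\in\mathcal X\times\{0,1\}$. Place mass $hx_k$ at $(X,A,Y)=(k,1,y_k)$ and mass $h(x_k+\gamma)$ at $(k,0,0)$. Thus

$$p_k=h(2x_k+\gamma)\le3hx_k\le\beta.$$

The treatment probability $x_k/(2x_k+\gamma)$ lies between $1/(3-2\epsilon)$ and $1/2$. Overlap holds because $1-\epsilon(3-2\epsilon)=(1-\epsilon)(1-2\epsilon)>0$.

If $\sum_{k<d}p_k\le1$, distribute the remaining mass according to the uniform law $Q_*$ on $\{(d,0,0),(d,1,0)\}$. This defines $P_\theta\in\mathcal P_{d,\epsilon}$, with

$$\tau(P_\theta)=\sum_{k<d}h(2x_k+\gamma)y_k.$$

Let $b(\theta)=\tau(P_\theta)-E_{P_\theta}\widehat\tau$ in this case, and let $b(\theta)=0$ otherwise. Then $|b|\le2$, and it suffices to bound $\max|b|$ from below.

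**2. The priors.** Draw $x\in\mathcal X$ with probability $|w_x|/W$. Let $\nu_1$ be the law of $(x,\mathbf 1\{w_x>0\})$, and let $\nu_0$ be the law of $(x,\mathbf 1\{w_x<0\})$. For any function $f$,

$$\Delta f:=\int f\,d\nu_1-\int f\,d\nu_0=\frac1W\sum_xw_x\{f(x,1)-f(x,0)\}.$$

If $f(\cdot,0)$ and $f(\cdot,1)$ are polynomials of degree at most $K$, Lemma 5 gives

$$\Delta f=\frac{f(0,1)-f(0,0)}W. \tag{5}$$

**3. One category.** Fix $k<d$ and all parameters except $\theta_k=(x,y)$. Suppose that $\sigma_k=\sum_{l<d,\,l\ne k}p_l$ is at most $1/2$. Categories $k$ and $d$ then share a fixed mass of at least $1/2\ge\beta$. So we can write

$$P_\theta=(1-\beta)Q+\beta Q_{x,y},$$

where $Q$ is a probability law not depending on $(x,y)$, and the probability law $Q_{x,y}$ is given by

$$\beta Q_{x,y}=hx\,\delta_{(k,1,y)}+h(x+\gamma)\,\delta_{(k,0,0)}+\{\beta-h(2x+\gamma)\}Q_*.$$

This expression is affine in $x$, and at $x=0$ it does not depend on $y$.

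Generate the sample from this mixture, and let $J\sim\mathrm{Bin}(n,\beta)$ count the draws from $Q_{x,y}$. Put $f_j(x,y)=E[\widehat\tau\mid J=j]$. Given which $j$ observations come from $Q_{x,y}$, the probability of any sample is a product of $j$ affine factors in $x$ and a factor free of $(x,y)$. Hence $f_j$ is a polynomial in $x$ of degree at most $j$, and $f_j(0,0)=f_j(0,1)$.

By (5), $\Delta f_j=0$ for $j\le K$. For all other $j$ we have $|\Delta f_j|\le2$. Therefore

$$|\Delta E_{P_\theta}\widehat\tau|\le2\Pr(J>K)\le2\binom nK\beta^K\le2(e/8)^K\le2e^{-K}\le2n^{-2}.$$

In contrast, (5) gives $\Delta\tau(P_\theta)=h\gamma/W$. Thus, whenever $\sigma_k\le1/2$,

$$\Delta b\ge h\gamma/C_0-2n^{-2}. \tag{6}$$

When $\sigma_k>1/2$, we still have $\Delta b\ge-4\ge h\gamma/C_0-5$.

**4. Adding the categories.** Draw the $d-1$ parameters independently from $\nu_0$, and switch their priors to $\nu_1$ one at a time. At every stage the masses $p_l$, $l<d$, are independent, lie in $[0,\beta]$, and have mean at most $3hC_0$. Since $d\le nK/2$, we get $E\sigma_k\le1/16$. Hoeffding's inequality and (4) give

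$$\Pr(\sigma_k>1/2)\le\exp\{-1/(8d\beta^2)\}\le e^{-16n/K^3}\le n^{-2}.$$

By (6), the bound following it, and (4), each switch raises the prior mean of $b$ by at least

$$h\gamma/C_0-7n^{-2}\ge h\gamma/(2C_0).$$

The total rise over the $d-1$ switches is at most $2\max|b|$. Hence

$$\max|b|\ge\frac{(d-1)h\gamma}{4C_0}=\frac{(d-1)\gamma}{96C_0^2nK}\ge\frac{c\gamma d}{n\log n}.\qquad\square$$

## B Verification note

The proofs here have not been machine-checked. They assume no result of CausalSmith [2026] or Zeng et al. [2024]. Beyond elementary probability, they use three standard tools:

- Lagrange's interpolation formula.
- The recurrence $T_{i+1}(z)=2zT_i(z)-T_{i-1}(z)$, the values $T_M(1)=1$ and $T_M'(1)=M^2$, and the bound $|T_M|\le1$ on $[-1,1]$. All follow from $T_M(\cos t)=\cos Mt$.
- The inequality of Hoeffding [1963]: if $S$ is a sum of at most $d$ independent variables with values in $[0,\beta]$, then $\Pr(S\ge ES+t)\le\exp\{-2t^2/(d\beta^2)\}$ for $t>0$. We used it once, with $t=1/4$.

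## C Proofs of the main results

*Proof of Theorem 1.* Choose $N_\epsilon\ge\max\{3,n_0\}$ so that Lemma 6 applies to all $n\ge N_\epsilon$.

**1. Upper bound.** Since $|\tau(P)|\le1$, clipping does not increase the error. Lemmas 2 and 4, applied to both arms, give

$$\|\widehat\tau_n^{\rm hyb}-\tau(P)\|\le2\left(\frac2{\sqrt{\epsilon m}}+\frac{5d}{\epsilon^2mL}+\frac{dB}{\epsilon M^2}+14^MB\sqrt d\right).$$

We have $m\ge n/2$ and $L\ge\log n$, and (2) gives $B/M^2\le C/(nL)$. So the first three terms are at most $C\epsilon^{-2}\sqrt{r_{n,d}}$.

For the last term, $M\le L/22$ gives $14^M\le(en)^{1/8}$. Using $L^3\le Cn^{1/4}$ and then $2uv\le u^2+v^2$,

$$\big(14^MB\sqrt d\big)^2\le C\,\frac{n^{1/4}L^2d}{n^2}\le C\,\frac1{\sqrt n}\cdot\frac d{nL}\le Cr_{n,d}.$$

The worst-case risk of $\widehat\tau_n^{\rm hyb}$ is therefore at most $C\epsilon^{-4}r_{n,d}$. By definition it is at least $\mathsf R_{n,d,\epsilon}$.

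**2. Lower bound.** Let $X=1$, let $A$ be a fair coin, and let $Y=AY'$ with $Y'\sim\mathrm{Bernoulli}(\mu)$ independent of $A$. This law lies in $\mathcal P_{d,\epsilon}$ and has $\tau=\mu$. Give $\mu$ the uniform prior and reveal $Y'_1,\dots,Y'_n$, which can only reduce the Bayes risk. Their sum $s$ is uniform on $\{0,\dots,n\}$, and the posterior is $\mathrm{Beta}(s+1,n-s+1)$. Averaging the posterior variance gives

$$\mathsf R_{n,d,\epsilon}\ge\frac1{n+1}\sum_{s=0}^n\frac{(s+1)(n-s+1)}{(n+2)^2(n+3)}=\frac1{6(n+2)}\ge\frac1{18n}.$$

This suffices for $d=1$, where $r_{n,1}\le2/n$.

For $2\le d\le n\log n$, any estimator can be clipped to $[-1,1]$ without increasing its risk. Mean-squared error is at least squared bias, so Lemma 6 gives

$$\mathsf R_{n,d,\epsilon}\ge c(1-2\epsilon)^2\frac{d^2}{n^2(\log n)^2}.$$

Averaging the two lower bounds yields $\mathsf R_{n,d,\epsilon}\ge c(1-2\epsilon)^2r_{n,d}$. This proves the first clause.

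**3. Parametric regime.** If $d\le\kappa\sqrt n\log n$, then $1/n\le r_{n,d}\le(1+\kappa^2)/n$, and the first clause gives the second.

**4. Consistency.** By the first clause, $\mathsf R_{n_j,d_j,\epsilon}\to0$ if and only if $r_{n_j,d_j}\to0$. Since $1/n_j\to0$, this is equivalent to $d_j/(n_j\log n_j)\to0$. $\square$
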